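# Separate and joint convexity of perturbed composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate and sub-differential formulas for a composite function $f_0+g\circ F$ rest on joint convexity of the perturbation function $f(x,u)=f_0(x)+g(F(x)+u)$. We ask for which convex $g$ joint convexity already follows from convexity of $f(\cdot,u)$ for each fixed $u$. We show that it does whenever $g$ is finite and grows subquadratically, with no assumption on $f_0$ or $F$, and that this growth rate is sharp. For any closed convex $g$ and locally Lipschitz data, the implication can fail only if $g$ satisfies a certain heat inequality. This criterion is exact for piecewise linear-quadratic functions, polynomials, finite separable functions and functions with Lipschitz gradient, and we make it explicit in the first three cases. An example shows that it is not exact for every $g$. As consequences, we obtain a converse to the $K$-convex composition rule and determine when an augmented Lagrangian can be convex for every multiplier while the ordinary Lagrangian is not.

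**Key words:** composite function, separate convexity, $K$-convexity, augmented Lagrangian

## 1. Introduction

Let $g:\mathbb R^m\to\mathbb R$ be convex and let $f_0:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ be arbitrary. Duality for $f_0+g\circ F$ is built on the perturbation function
$$f(x,u):=f_0(x)+g(F(x)+u).\tag{1.1}$$

The classical formulas for the conjugate and the sub-differential of $g\circ F$ assume a convex cone $K$ for which $F$ is $K$-convex and $g$ is $K$-increasing (e.g. [2, 3, 5, 10]). Vielma [14] showed that the cone can be replaced by the hypothesis that $f$ is jointly convex, and that for $f_0\equiv0$ the two hypotheses are equivalent. That work also points out that joint convexity may be difficult to check. At the other extreme, Gissler and Hoheisel [8] asked whether convexity of the single function $g\circ F$ produces such a cone, and in general it does not. A related distinction, between convexity of $g\circ F$ and convexity of the pair $(g,F)$, appears in [6, Section 8].

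There is a natural hypothesis between these two: every perturbed problem is convex, that is, $f(\cdot,u)$ is convex for each $u$. Since $f$ is always convex in $u$, this says that $f$ is separately convex. We study the following question, on which we know of no earlier work.

> For which outer functions $g$ does separate convexity of (1.1) imply joint convexity?

We call such functions *rigid*. Not every $g$ is rigid. For $g(t)=e^t$, $f_0\equiv0$ and $F(x)=\log(1+x^2)$ we get $f(x,u)=e^u(1+x^2)$, which is separately convex but not convex. This is the mechanism behind the $r$-convex functions of [1].

Our first result is that every finite $g$ of subquadratic growth is rigid. It follows from a sharp bound on the nonconvexity of the Lagrangian in terms of the quadratic growth of $g$. Our second result applies to all closed convex $g$. It shows that every failure of rigidity comes from a heat inequality satisfied by $g$, and it gives a converse for large classes of functions. This decides rigidity for all piecewise linear-quadratic (PWLQ) functions, all convex polynomials and all finite separable functions. For instance, $|t|^p$ with $p\ge1$ is rigid exactly when $p\neq2$. The converse does need a hypothesis (Example 3.1), and we do not obtain a necessary and sufficient differential condition covering every $g$.

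Two further lines of work are related. Ishihara [9] showed that a smooth map that pulls back all local convex functions to convex functions is totally geodesic. Here only the translates of one function are tested, and $F$ need not be smooth. Rockafellar [12] studied local convexity of augmented Lagrangians for nonconvex problems. Our results say for which $g$ this convexity can be global.

Section 1.1 fixes notation, and Section 2 defines rigidity and collects the tools we need. Section 3 contains the main results, and Section 4 applies them to $K$-convexity and duality. The longer proofs are deferred to Section 5.

### 1.1. Notation and assumptions

Throughout, $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, $g^*$ is its conjugate, and
$$Y:=\operatorname{dom}(g^*),\qquad \Omega:=\operatorname{int}\operatorname{dom}(g).$$
We say $g$ is *finite* if $\Omega=\mathbb R^m$. We say $g$ is *PWLQ* if its domain is a union of finitely many polyhedra on each of which $g$ is a polynomial of degree at most two. We write $\operatorname{rint}$ for relative interior and $\delta_C$ for the indicator function of $C$. For any function $h$ that is finite at $x$, convex or not, $\partial h(x):=\{v: h\ge h(x)+\langle v,\cdot-x\rangle\}$.

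A *pair* $(f_0,F)$ consists of arbitrary maps $f_0:D\to\mathbb R$ and $F:D\to\mathbb R^m$ on a nonempty set $D\subseteq\mathbb R^n$, for some $n\geq 1$. In the notation of [14], $D=\operatorname{dom}(f_0)\cap\operatorname{dom}(F)$. For $x\in D$ we define $f$ by (1.1) and let
$$L_y(x):=f_0(x)+\langle y,F(x)\rangle .$$
Both $f(x,u)$ and $L_y(x)$ are $+\infty$ for $x\notin D$, and $f_0+g\circ F:=f(\cdot,0)$.

**Definition 1.1.** The function $f$ is *separately convex* if $f(\cdot,u)$ is convex for every $u\in\mathbb R^m$. A pair is *regular* if $D$ is open and convex and $f_0,F$ are locally Lipschitz on $D$.

## 2. Perturbation functions and rigidity

### 2.1. Joint convexity and the Lagrangian

From $g=g^{**}$ and the definition of $g^*$ we have
$$f(x,u)=\sup_{y\in Y}\{L_y(x)+\langle y,u\rangle-g^*(y)\},\tag{2.1}$$
$$L_y(x)-g^*(y)=\inf_{u\in\mathbb R^m}\{f(x,u)-\langle y,u\rangle\}\qquad\forall y\in Y.\tag{2.2}$$
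The function in (2.2) is the Lagrangian. Suprema and partial minimization preserve convexity, so these identities give the following known fact.

**Lemma 2.1** (cf. [13, Proposition 11.48]). *The function $f$ is convex if and only if $L_y$ is convex for every $y\in Y$.*

**Definition 2.1.** We say $g$ is *rigid* if, for every regular pair, separate convexity of $f$ implies convexity of $f$.

Some restriction on the pairs is natural when $g$ takes the value $+\infty$. If $\operatorname{dom}(g)$ is bounded, for example, then $f$ is separately convex whenever $D$ consists of two points with distant images under $F$. For finite $g$ the restriction can be dropped.

**Proposition 2.1.** *If $g$ is finite and rigid, then separate convexity of $f$ implies convexity of $f$ for every pair, regular or not.*

⟶ Proved in Section 5.1.

### 2.2. Derivatives of convex functions

Let $G$ be the closed convex hull of all gradients of $g$, with $G=\emptyset$ if $\Omega=\emptyset$. The first part of the next lemma is Alexandrov's theorem [7, Sections 6.3–6.4]. The second follows from [11, Theorems 23.4, 23.5, 25.5 and 25.6].

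**Lemma 2.2.**

1. *At almost every $w\in\Omega$, $g$ has a second-order Taylor expansion with a positive semidefinite matrix $\nabla^2g(w)$. For each $a\in\mathbb R^m$, the distributional second derivative of $g$ in direction $a$ is a nonnegative measure on $\Omega$. Its absolutely continuous part has density $\langle a,\nabla^2g\,a\rangle$.*
2. *A closed convex set that contains $\nabla g(w)$ for almost every $w\in\Omega$ contains $G$. Moreover $G\subseteq\operatorname{cl}(Y)$, with equality if $g$ is finite.*

## 3. Rigid outer functions

We begin with the growth condition. The proof reads separate convexity as a sub-mean-value inequality for $g$ and iterates it along a random walk. Such iteration is a classical route to Liouville theorems (cf. [4]).

**Theorem 3.1.** *Let $g$ be finite and let*
$$Q(a):=\limsup_{|t|\to\infty}\frac{g(ta)}{t^2}\in[0,+\infty].$$
*For any pair with $f$ separately convex, and all $x_1,x_2\in D$, $\lambda\in(0,1)$ and $y\in Y$,*
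$$L_y(\lambda x_1+(1-\lambda)x_2)\le\lambda L_y(x_1)+(1-\lambda)L_y(x_2)+\lambda(1-\lambda)\,Q\big(F(x_1)-F(x_2)\big).\tag{3.1}$$
*In particular, $g$ is rigid if $g(w)=o(|w|^2)$ as $|w|\to\infty$.*

**Proof.** The set $D=\operatorname{dom}f(\cdot,0)$ is convex, so $x:=\lambda x_1+(1-\lambda)x_2\in D$. Let
$$\begin{aligned}a&:=F(x_1)-F(x_2),\\ b&:=\lambda F(x_1)+(1-\lambda)F(x_2)-F(x),\\ c&:=\lambda f_0(x_1)+(1-\lambda)f_0(x_2)-f_0(x).\end{aligned}$$
Then $F(x_1)-F(x)=b+(1-\lambda)a$ and $F(x_2)-F(x)=b-\lambda a$.

Let $\xi$ equal $1-\lambda$ with probability $\lambda$ and $-\lambda$ otherwise. It has mean zero and variance $\lambda(1-\lambda)$. Convexity of $f(\cdot,w-F(x))$ gives
$$g(w)\le c+\mathbb E\,g(w+b+\xi a)\qquad\forall w\in\mathbb R^m.$$
Let $Z_N$ be a sum of $N$ independent copies of $\xi$. Applying this inequality $N$ times, starting from $w=-Nb$, we get
$$g(-Nb)\le Nc+\mathbb E\,g(Z_Na).\tag{3.2}$$

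We may assume $Q(a)<\infty$. For $q>Q(a)$ there is a constant $M$ with $g(ta)\le qt^2+M$ for all $t\in\mathbb R$. Fenchel's inequality and (3.2) then yield
$$-N\langle y,b\rangle-g^*(y)\le Nc+qN\lambda(1-\lambda)+M.$$
Divide by $N$, let $N\to\infty$, and then let $q\downarrow Q(a)$. The result is $c+\langle y,b\rangle\ge-\lambda(1-\lambda)Q(a)$, which is (3.1). The last statement follows from Lemma 2.1. ∎

Both conclusions are sharp. For $\varepsilon>0$ take $g(w)=\varepsilon|w|^2$, $F(x)=x$ and $f_0=-g$. Then $f$ is affine in $x$ and (3.1) holds with equality, so $g$ is not rigid.

### 3.1. A heat inequality

Beyond the subquadratic range, growth alone does not decide rigidity. The relevant object is the following.

**Definition 3.1.** An *obstruction* for $g$ is a triple $(a,b,c)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ such that
$$\langle a,\nabla^2g(w)a\rangle+\langle b,\nabla g(w)\rangle+c\ge0\quad\text{for almost every }w\in\Omega,\tag{3.3}$$
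$$\langle b,y\rangle+c<0\quad\text{for some }y\in Y.\tag{3.4}$$

In terms of $\varphi(s,t):=g(w+sa-tb)-ct$, condition (3.3) is the heat inequality $\partial_t\varphi\le\partial_{ss}\varphi$. For smooth data with $n=1$ and $(a,b,c)=(F'(x),F''(x),f_0''(x))$, the left sides of (3.3) and (3.4) are $\partial_x^2f$ and $L_y''$.

Turning an obstruction into a counterexample is not automatic. If $F''=b\ne0$, then $F'$ cannot remain equal to $a$, so (3.3) is needed along a whole curve of directions.

**Theorem 3.2.** *If $g$ has no obstruction, then $g$ is rigid. Conversely, suppose $g$ has an obstruction $(a,b,c)$ and either*

1. *$g$ is finite and $b\in\mathbb Ra$, or*
2. *$\operatorname{dom}(g)$ is a polyhedron (possibly $\mathbb R^m$) and $\nabla^2g$ is essentially bounded on $\Omega$.*

*Then $g$ is not rigid. In fact, there is a real-analytic pair with $D=\mathbb R$ for which $f$ is separately convex but not convex.*

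⟶ Proved in Section 5.2.

Condition 2 involves only the almost-everywhere Hessian, so it allows kinks. It holds for PWLQ functions and for finite maxima of convex functions with Lipschitz gradient.

### 3.2. Explicit criteria

Let $S$ be the set of all $y$ such that $g$ is affine with gradient $y$ on some nonempty open set. Equivalently,
$$S=\{y:\operatorname{int}\partial g^*(y)\neq\emptyset\}.\tag{3.5}$$
If $g$ is PWLQ, then so is $g^*$, and both $\operatorname{dom}(g)$ and $Y$ are polyhedra [13, Proposition 10.21 and Theorem 11.14]. We count $Y$ among its own faces.

**Theorem 3.3.**

1. ***PWLQ functions:*** *A PWLQ function $g$ is rigid if and only if $G=Y$ and every nonempty face of $Y$ meets $S$. The condition $G=Y$ is automatic if $g$ is finite.*
2. ***Polynomials:*** *A convex polynomial $g$ is rigid if and only if $\inf_w\langle a,\nabla^2g(w)a\rangle=0$ for every $a\in\mathbb R^m$.*
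3. ***One variable:*** *A convex $g:\mathbb R\to\mathbb R$ fails to be rigid if and only if, for some $\varepsilon>0$, either $g''\ge\varepsilon$ almost everywhere, or one of the functions $h(t)=g(\pm t)$ satisfies $h''(t)\ge\varepsilon h'(t)>0$ for almost all large $t$.*
4. ***Separable functions:*** *A finite $g(w)=\sum_ig_i(w_i)$ is rigid if and only if every $g_i$ is rigid.*
5. ***Homogeneous functions:*** *A finite $g$ that is positively homogeneous of degree $p\ge1$, $p\ne2$, is rigid.*

⟶ Proved in Section 5.2.

Thus $t^4$ and $\sum_i\max\{w_i,0\}^2$ are rigid, while $t^4+t^2$ is not. Neither is $\delta_{\mathbb R_-}$, for which separate convexity with $f_0\equiv0$ is just quasiconvexity of $F$.

In one variable, the only causes of failure for finite $g$ are strong convexity and exponential behavior at an end. New ones appear for $m=2$. The function $g(s,t)=\max\{s^2+2t,0\}$ has quadratic growth and vanishes on an open set. Yet $(e_1,-e_2,0)$ is an obstruction, so $g$ is not rigid by Theorem 3.2.

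### 3.3. A rigid function with an obstruction

The following example shows that conditions 1 and 2 cannot simply be removed from Theorem 3.2.

**Example 3.1.** Let $g_0(s,t):=2s^2+|t|$ and let $(\theta_j,k_j)_{j\ge1}$ be dense in $(-1,1)\times\mathbb R$. Put $h_0:=0$ and
$$h_j(s,t):=2j^2+4j(s-j)+\theta_jt+\tfrac12(s-j+k_jt)^2\qquad(j\ge1).$$
With $\theta_0=k_0=0$, for all $j\ge0$ we have
$$g_0-h_j\ge(s-j)^2+(1-|\theta_j|)|t|-k_j^2t^2 .$$
So there is a closed disc $B_j$ of radius less than $1/2$ about $(j,0)$ on which $g_0-h_j$ vanishes at the center and is positive elsewhere. Choose $\varepsilon_j\in(0,1)$ with $h_j+\varepsilon_j<g_0$ on the boundary of $B_j$. Let $g:=\max\{g_0,h_j+\varepsilon_j\}$ on $B_j$ and $g:=g_0$ outside the discs.

The function $g$ is locally convex, hence convex, and it equals $h_j+\varepsilon_j$ near $(j,0)$. From $g_0\le g\le g_0+1$ we get $Y=\mathbb R\times[-1,1]$. At almost every point, either $g$ is locally constant or $\partial_{ss}g\ge1\ge|\partial_tg|$. Hence $(e_1,e_2,0)$ is an obstruction.

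Nevertheless $g$ is rigid. By Lemma 2.1 and restriction to segments, it suffices to consider a regular pair on $(0,1)$ with $f$ separately convex. Taking $|u_2|$ large on compact subintervals shows that
$$f_0\pm F_2+2F_1^2+4u_1F_1$$
is convex for both signs and all $u_1\in\mathbb R$. Letting $u_1\to\pm\infty$ shows that $F_1$ is affine. Hence $f_0\pm F_2$ become convex after adding a quadratic. By Lemma 2.2 they have second derivatives almost everywhere, and they are convex if these are nonnegative almost everywhere.

At a point $x$ where these derivatives exist, the shifts $u=(j,0)-F(x)$ give
$$f_0''\ge0\qquad\text{and}\qquad f_0''+\theta_jF_2''+(F_1'+k_jF_2')^2\ge0\quad\forall j\ge1.$$
If $F_2'(x)\ne0$, density of $(\theta_j,k_j)$ gives $f_0''\pm F_2''\ge0$. On the set $\{F_2'=0\}$ we have $F_2''=0$ almost everywhere, and the same conclusion follows from $f_0''\ge0$. So $f_0\pm F_2$ are convex, and therefore so is $L_y$ for every $y\in Y$.

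## 4. Connection to K-convexity and duality

Let $K\subseteq\mathbb R^m$ be a closed convex cone. Recall that $F$ is *$K$-convex* if $\{(x,z):x\in D,\ z-F(x)\in K\}$ is convex, and that $g$ is *$K$-increasing* if $g(w)\le g(w+k)$ for all $w\in\mathbb R^m$ and $k\in K$.

By [14, Proposition 4.1], if $f_0\equiv0$ and $F(D)$ meets $\operatorname{dom}(g)$, then $f$ is convex if and only if some $K$ has both properties. Together with Proposition 2.1, this gives a converse to the classical composition rule.

**Corollary 4.1.** *Let $g$ be finite and rigid, for instance of subquadratic growth, and let $F:D\to\mathbb R^m$ be arbitrary. Then $g(F(\cdot)+u)$ is convex for every $u$ if and only if there is a closed convex cone $K$ such that $F$ is $K$-convex and $g$ is $K$-increasing.*

A bounded set of shifts is not enough. For $g(t)=|t|$ and $F(x)=R+x^2$, the function $g(F(\cdot)+u)$ is convex for $|u|\le R$, but $L_{-1}=-F$ is not convex.

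### 4.1. Conjugate formula and chain rule

Among finite functions, the rigid ones are exactly those for which the formulas of [14, Theorem 3.1 and Corollary 3.1] hold under separate convexity. Once $f$ is known to be convex, the derivation of the formulas is the standard one. We include it because we do not assume that $f$ is closed.

**Theorem 4.1.** *For finite $g$ the following are equivalent.*

1. *$g$ is rigid.*
2. *For every pair with $f$ separately convex and every $v\in\mathbb R^n$,*
$$(f_0+g\circ F)^*(v)=\min_{y\in\mathbb R^m}\{L_y^*(v)+g^*(y)\}.\tag{4.1}$$
3. *For every pair with $f$ separately convex and every $x\in D$,*
$$\partial(f_0+g\circ F)(x)=\bigcup_{y\in\partial g(F(x))}\partial L_y(x).\tag{4.2}$$

**Proof.** (1 ⇒ 2) By Proposition 2.1, $f$ is convex. So $p(u):=\inf_x\{f(x,u)-\langle v,x\rangle\}$ is convex, and it is never $+\infty$. For every $y$,
$$L_y^*(v)+g^*(y)=p^*(y)\ge-p(0)=(f_0+g\circ F)^*(v).$$
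If $p(0)=-\infty$, all these terms are $+\infty$. Otherwise $p$ is finite, and any $y\in\partial p(0)\neq\emptyset$ gives equality.

(2 ⇒ 3) The quantity $f(x,0)-\langle v,x\rangle+L_y^*(v)+g^*(y)$ equals
$$\big[L_y(x)+L_y^*(v)-\langle v,x\rangle\big]+\big[g(F(x))+g^*(y)-\langle y,F(x)\rangle\big].$$
By (4.1), it vanishes for some $y$ if and only if $v\in\partial(f_0+g\circ F)(x)$. Both brackets are nonnegative, and they vanish exactly when $v\in\partial L_y(x)$ and $y\in\partial g(F(x))$.

(3 ⇒ 1) Take a regular pair with $f$ separately convex, and fix $x\in D$ and $u\in\mathbb R^m$. Since $D$ is open, $f(\cdot,u)$ has a subgradient $v$ at $x$. Applying (4.2) to the pair $(f_0,F+u)$ gives $y\in\partial g(F(x)+u)$ with $v\in\partial L_y(x)$. By (2.1), for all $(x',u')$,
$$f(x',u')\ge L_y(x')+\langle y,u'\rangle-g^*(y)\ge f(x,u)+\langle v,x'-x\rangle+\langle y,u'-u\rangle.$$
So $f$ has a subgradient at every point of its convex domain, and hence is convex. ∎

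The formulas can fail at quadratic growth even when $f_0\equiv0$ and $g$ is finite, coercive and PWLQ.

**Example 4.1.** Let $g(s,t)=s^2+2|t|$, $f_0\equiv0$ and $F(x)=(x,1-x^2/2)$ on $\mathbb R$. Then
$$f(x,u)=(x+u_1)^2+|2+2u_2-x^2|$$
is, for each $u$, the maximum of an affine function and a convex quadratic. We have $g\circ F(x)=\max\{2,2x^2-2\}$, so the left side of (4.1) at $v=0$ is $-2$.

On the right side, $g^*\ge0$. Also $L_y^*(0)=+\infty$ if $y_2>0$, and $L_y^*(0)\ge-y_2\geq 0$ otherwise. The right side is therefore $0$, attained at $y=0$.

### 4.2. Augmented Lagrangians

For $r>0$ let $g_r(w):=\min_z\{g(z)+\frac r2|z-w|^2\}$ be the Moreau envelope of $g$. The augmented Lagrangian of [12] is
$$l_r(x,y):=\inf_u\Big\{f(x,u)-\langle y,u\rangle+\frac r2|u|^2\Big\}=f_0(x)+g_r\Big(F(x)+\frac yr\Big)-\frac{|y|^2}{2r}.$$
The next result covers every proper closed convex $g$ and needs no regularity of the pair.

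**Corollary 4.2.** *Fix $r>0$. The implication*
$$l_r(\cdot,y)\text{ is convex for every }y\in\mathbb R^m\quad\Longrightarrow\quad f\text{ is convex}$$
*holds for all pairs if and only if $g_r$ has no obstruction. In particular:*

1. *For PWLQ $g$, it holds if and only if every nonempty face of $Y$ meets $S$.*
2. *For $g=\delta_C$ with $C$ nonempty, closed and convex, it holds if and only if $\operatorname{int}C\ne\emptyset$.*

**Proof.** The hypothesis of the implication is separate convexity for the outer function $g_r$. Since $g_r^*=g^*+|\cdot|^2/(2r)$, the functions $g$ and $g_r$ have the same set $Y$. By Lemma 2.1, their perturbation functions are convex for the same pairs. As $g_r$ is finite with Lipschitz gradient, the first claim follows from Proposition 2.1 and Theorem 3.2.

If $g$ is PWLQ, then so is $g_r$, because $g_r^*$ is. By (3.5) the two have the same set $S$. So part 1 follows from Theorem 3.3.

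If $g=\delta_C$, then $g_r=\frac r2\operatorname{dist}(\cdot,C)^2$ and $Y$ is a cone. Suppose $\operatorname{int}C\neq\emptyset$ and $(a,b,c)$ satisfies (3.3) for $g_r$. Points of $\operatorname{int}C$ give $c\ge0$. Since $\nabla^2g_r$ is bounded, Lemma 2.2 shows that $\langle b,\cdot\rangle$ is bounded below on the cone $Y$, and hence nonnegative there. So (3.4) fails. If instead $C$ lies in a hyperplane with unit normal $a$, then $\langle a,\nabla^2g_r\,a\rangle=r$ almost everywhere, and $(a,0,-r)$ is an obstruction. ∎

## 5. Omitted proofs

We will use the following normalization twice. Write $\operatorname{aff}(Y)=y_0+V$ with $V$ a subspace and $y_0\perp V$, and let $P$ be the orthogonal projection onto $V$. From $g=g^{**}$ we get
$$g(w+z)=g(w)+\langle y_0,z\rangle\qquad\forall z\in V^\perp.\tag{5.1}$$
Replacing $(f_0,F)$ by $(f_0+\langle y_0,F\rangle,PF)$ therefore changes neither $f$ nor the functions $L_y$ with $y\in Y$. It also preserves regularity. So we may assume that $F$ takes values in $V$.

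### 5.1. Proofs from Section 2

**Proof of Proposition 2.1.** Let $f$ be separately convex. Then $D$ is convex, so by Lemma 2.1 we may restrict to a segment and assume $D=[0,1]$. We also assume $F(D)\subseteq V$. We first show that the restriction of the pair to $(0,1)$ is regular.

Fix $y\in\operatorname{rint}(Y)$ and $\bar x\in(0,1)$, and let $\phi(x,u):=f(x,u)-\langle y,u\rangle$. By (2.2) and (5.1),
$$L_y(x)-g^*(y)=\inf_{u\in V}\phi(x,u).$$
For a basis $(v_k)$ of $V$ and small $\varepsilon>0$, the points $y\pm\varepsilon v_k$ lie in $Y$. Fenchel's inequality at these points shows that $\phi(\bar x,\cdot)$ is coercive on $V$. Choose $R>0$ such that $\phi(\bar x,u)\ge\phi(\bar x,0)+1$ for all $u\in V$ with $|u|=R$.

The convex functions $\phi(\cdot,u)$ with $|u|\le R$ form a pointwise bounded family. They are therefore Lipschitz near $\bar x$ with a common constant [11, Theorem 10.6]. So for $x$ near $\bar x$ we still have $\phi(x,u)>\phi(x,0)$ for all $u\in V$ with $|u|=R$. By convexity in $u$, the infimum above may then be restricted to $|u|\le R$. Hence $L_y$ is Lipschitz near $\bar x$.

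The map $y\mapsto L_y$ is affine, so $L_y$ is locally Lipschitz on $(0,1)$ for all $y\in y_0+V$. Since $f_0=L_{y_0}$ and $\langle v,F\rangle=L_{y_0+v}-L_{y_0}$ for $v\in V$, the restricted pair is regular.

By rigidity, each $L_y$ with $y\in Y$ is convex on $(0,1)$. A finite convex function on $[0,1]$ is upper semicontinuous, so (2.2) shows that $L_y$ is upper semicontinuous on $[0,1]$. The convexity inequality thus extends to the endpoints by taking limits, and Lemma 2.1 completes the proof. ∎

### 5.2. Proofs from Section 3

**Proof of Theorem 3.2.**

*From a counterexample to an obstruction.* Suppose $g$ is not rigid. By Lemma 2.1 and restriction to a segment, there is a regular pair on $(0,1)$ such that $f$ is separately convex and $L_y$ is not convex for some $y\in Y$. We may assume that $F$ takes values in $V$. Nonconvexity of $L_y$ is an open condition on $y$, so we may also assume $y\in\operatorname{rint}(Y)$.

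We locate a point of strict concavity as in Schwarz's classical argument on symmetric second differences (see [15, Chapter I]). There are $x_1<x_2$ such that $L_y$ exceeds its chord $\ell$ somewhere in $(x_1,x_2)$. For small $\varepsilon>0$, the function
$$L_y(x)-\ell(x)+\varepsilon(x-x_1)(x-x_2)$$
attains its maximum over $[x_1,x_2]$ at an interior point $\bar x$. For small $h>0$ let
$$d_h^\pm:=F(\bar x\pm h)-F(\bar x),\qquad b_h:=d_h^++d_h^-,$$
$$c_h:=f_0(\bar x+h)+f_0(\bar x-h)-2f_0(\bar x),\qquad\gamma_h:=|b_h|+|c_h|.$$
Maximality gives
$$\langle b_h,y\rangle+c_h\le-2\varepsilon h^2,\tag{5.2}$$
so $\gamma_h\ge2\varepsilon h^2/(1+|y|)$. Regularity gives $d_h^\pm=O(h)$ and $\gamma_h\to0$. Hence, along some sequence $h\downarrow0$,
$$\frac{d_h^+}{\sqrt{\gamma_h}}\to a,\qquad\frac{(b_h,c_h)}{\gamma_h}\to(b,c),$$
where $b\in V$ and $|b|+|c|=1$. Also $d_h^-/\sqrt{\gamma_h}\to-a$, because $|b_h|/\sqrt{\gamma_h}\le\sqrt{\gamma_h}$.

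Let $w\in\Omega$ be any point where $g$ has a second-order expansion. Convexity of $f(\cdot,w-F(\bar x))$ gives
$$\begin{aligned}0&\le c_h+g(w+d_h^+)+g(w+d_h^-)-2g(w)\\&=c_h+\langle b_h,\nabla g(w)\rangle+\tfrac12\sum_\pm\langle d_h^\pm,\nabla^2g(w)d_h^\pm\rangle+o(h^2).\end{aligned}$$
Dividing by $\gamma_h$ and passing to the limit proves (3.3).

From (5.2) we get $\langle b,y\rangle+c\le0$. If $b=0$, then $c=-1$ and (3.4) holds. If $b\ne0$, then $y-tb\in Y$ for small $t>0$, and (3.4) holds at this point. So $(a,b,c)$ is an obstruction.

*From an obstruction to a counterexample.* We first modify the obstruction so that, for some $\tau\in(0,1]$,
$$(a+sb,\,b,\,c)\text{ is an obstruction whenever }|s|\le\tau.\tag{5.3}$$
Under condition 1, write $b=\beta a$, replace $a$ by $2a$, and take $\tau|\beta|\le1$. This works because $(2+s\beta)^2\ge1$ and $\nabla^2g$ is positive semidefinite.

Under condition 2, increase $c$ slightly, keeping (3.4). Since $\nabla^2g$ is essentially bounded, (3.3) now holds for all vectors in a neighborhood of $a$. Write $\operatorname{dom}(g)=\{w:\langle n_j,w\rangle\le\beta_j\ \forall j\}$ with finitely many $n_j\ne0$. Move $a$ slightly so that $\langle n_j,a\rangle\ne0$ for all $j$. For small $\tau$ we then have (5.3), and also $\langle n_j,a+sb\rangle\neq0$ for all $j$ and $|s|\le\tau$.

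Now let
$$\psi(x):=\tau\sqrt{1+x^2},\qquad F(x):=xa+\psi(x)b,\qquad f_0(x):=c\,\psi(x).$$
Note that $|\psi'|\le\tau$ and $0<\psi''\le1$. For $y$ as in (3.4) we have $L_y''=(\langle b,y\rangle+c)\psi''<0$, so $f$ is not convex.

To prove separate convexity, fix $u$ and let $J:=\{x:F(x)+u\in\operatorname{dom}(g)\}$. Under condition 1, $J=\mathbb R$. Under condition 2, each $\langle n_j,F\rangle$ is strictly monotone. In both cases $J$ is a closed interval, possibly empty or a single point, and $F(x)+u\in\Omega$ for $x\in\operatorname{int}J$.

Take a compact interval $I\subseteq\operatorname{int}J$, and let $\tilde g$ be the convolution of $g$ with a smooth probability density of small support. Near $F(I)+u$, the function $\tilde g$ is smooth and convex. By Lemma 2.2, (3.3) holds for $g$ in the sense of distributions for all the triples in (5.3), so it holds pointwise for $\tilde g$ near $F(I)+u$. Since $F'=a+\psi'b$, on $I$ we obtain
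$$\begin{aligned}\big(f_0+\tilde g(F+u)\big)''&=\langle F',\nabla^2\tilde g\,F'\rangle+\psi''\big(\langle b,\nabla\tilde g\rangle+c\big)\\&\ge(1-\psi'')\langle F',\nabla^2\tilde g\,F'\rangle\ \ge\ 0.\end{aligned}$$
Shrinking the support of the density shows that $f(\cdot,u)$ is convex on $\operatorname{int}J$. A closed convex function is continuous relative to a polyhedral domain [11, Theorem 10.2], so $f(\cdot,u)$ is convex on $J$. ∎

**Proof of Theorem 3.3.**

*Part 1.* By Theorem 3.2, $g$ is rigid if and only if it has no obstruction. Up to a null set, $\Omega$ is a finite union of open sets on which $g$ is quadratic, with Hessians $A_i\succeq0$. The set $S$ consists of the gradients of the pieces with $A_i=0$, so it is finite.

Suppose $G\ne Y$. Strictly separating a point of $Y\setminus G$ from $G$ gives an obstruction $(0,b,c)$. If $G=\emptyset$, take $b=0$ and $c=-1$.

Suppose next that a nonempty face of $Y$ misses $S$. This face is the set of minimizers over $Y$ of some $\langle b,\cdot\rangle$. Let $\mu$ be the minimum value, and choose $\varepsilon>0$ with $\langle b,y\rangle\ge\mu+\varepsilon$ for all $y\in S$. Choose $a$ outside the kernels of the nonzero $A_i$, scaled so that $\langle a,A_ia\rangle\ge\varepsilon$ for each of them. Then $(a,b,-\mu-\varepsilon)$ is an obstruction.

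Finally, suppose that $G=Y$, that every nonempty face meets $S$, and that $(a,b,c)$ satisfies (3.3). The Hessian is bounded, so by Lemma 2.2 $\langle b,\cdot\rangle$ is bounded below on $G=Y$. It attains its minimum over the polyhedron $Y$ on a face, and hence at some $\bar y\in S$. On the corresponding affine piece, (3.3) reads $\langle b,\bar y\rangle+c\ge0$. So (3.4) fails.

The last sentence of part 1 follows from Lemma 2.2.

*Part 2.* If $\langle a,\nabla^2g\,a\rangle\ge\varepsilon>0$ everywhere, then $(a,0,-\varepsilon)$ is an obstruction satisfying condition 1 of Theorem 3.2.

Conversely, suppose $g$ is not rigid and let $(a,b,c)$ be an obstruction. By continuity, (3.3) holds everywhere. Write $g(w+tb)=\sum_{k}p_k(w)t^k$ and suppose that its degree in $t$ is $d\ge2$. Convexity in $t$ forces $d$ to be even and $p_d\ge0$. The inequality
$$g(w+tb)\le\tfrac12g(2w)+\tfrac12g(2tb)$$
gives $p_d(w)\le2^{d-1}p_d(0)$. So the polynomial $p_d$ is bounded, and hence is a positive constant.

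It follows that, for fixed $w$, the polynomial $t\mapsto\langle a,\nabla^2g(w+tb)a\rangle$ has degree at most $d-1$. It is nonnegative and $d-1$ is odd, so its degree is at most $d-2$. But $\langle b,\nabla g(w+tb)\rangle$ has leading term $d\,p_d\,t^{d-1}$, which contradicts (3.3) as $t\to-\infty$.

Thus $g$ is affine on lines in direction $b$. Since $\nabla^2g\succeq0$, this gives $\nabla^2g\,b=0$, so $\langle b,\nabla g\rangle$ equals a constant $\beta$. By Lemma 2.2, $\langle b,\cdot\rangle=\beta$ on $Y$. Now (3.3) and (3.4) give $\langle a,\nabla^2g\,a\rangle\ge-(\beta+c)>0$.

*Part 3.* By Lemma 2.2, an obstruction for a finite function has $a\ne0$. For $m=1$ it therefore satisfies condition 1 of Theorem 3.2. So $g$ fails to be rigid exactly when it has an obstruction. An obstruction with $b=0$ exists if and only if $g''\ge\varepsilon$ almost everywhere for some $\varepsilon>0$.

After reflection and scaling, the remaining case is $b=-1$. The conditions then read
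$$a^2g''\ge g'-c\ \text{ almost everywhere},\qquad c<\sup Y=\lim_{t\to\infty}g'(t).$$
They imply that $g''$ exceeds a positive constant for almost all large $t$. Hence $g'\to\infty$, and $g''\ge g'/(2a^2)>0$ for almost all large $t$.

Conversely, suppose $g''\ge\varepsilon g'>0$ almost everywhere on $[t_0,\infty)$, where $g'(t_0)$ exists and is positive. Then $g'\to\infty$, and $(\varepsilon^{-1/2},-1,g'(t_0))$ is an obstruction.

*Part 4.* A counterexample for $g_i$ becomes one for $g$ by setting the other components of $F$ to zero. Conversely, suppose $g$ is not rigid and let $(a,b,c)$ be an obstruction, with $y$ as in (3.4). Let $\mu_i$ be the essential infimum of $a_i^2g_i''+b_ig_i'$. The variables are separate, so (3.3) says that $\sum_i\mu_i+c\ge0$. Hence all $\mu_i$ are finite, and (3.4) gives $b_iy_i<\mu_i$ for some $i$. Since $y_i\in\operatorname{dom}(g_i^*)$, the triple $(a_i,b_i,-\mu_i)$ is an obstruction for $g_i$. By the proof of part 3, $g_i$ is not rigid.

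*Part 5.* For $p<2$, apply Theorem 3.1. Let $p>2$ and let $(a,b,c)$ satisfy (3.3). For almost every $w$, (3.3) holds at $tw$ for all rational $t>0$, that is,
$$t^{p-2}\langle a,\nabla^2g(w)a\rangle+t^{p-1}\langle b,\nabla g(w)\rangle+c\ge0.$$
Letting $t\to0$ gives $c\ge0$, and letting $t\to\infty$ gives $\langle b,\nabla g(w)\rangle\ge0$. By Lemma 2.2, (3.4) fails. So $g$ has no obstruction and is rigid by Theorem 3.2. ∎
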